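# Coded Checkpoints Meet Reliability Analysis: A Tight Log-Star Overhead for Black-Box Dependent Tasks over Vehicular Clouds with Bounded Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vehicular cloud (VC) runs applications on vehicles that keep leaving and taking their data with them. We determine, up to constant factors, how much redundancy this requires in a slotted model. In every slot, each vehicle departs independently with a probability bounded away from 0 and 1, holds a bounded number of words, and contacts a bounded number of vehicles. A controller sees the departures but not the data. The application has $n$ groups, runs for $T$ rounds on at least $n$ vehicles, and consists of black-box sub-tasks with bounded-degree dependencies. We first show that replication and recomputation alone need $\Omega(n\log T)$ vehicles. We then introduce hierarchical coded processing (HC-VC). Given a large enough constant number of contacts, it uses $O(n\log^* n)$ vehicles and $O(T+\log^2 n)$ slots, and its mean time to failure is at least $2^{n^{1/3}}$ slots for large $n$. Finally, for words of at least $10\log(nT)$ bits, we prove that every scheme, with arbitrary coding and adaptive scheduling, spends $\Omega(nT\log^* T)$ vehicle-slots. Under these conditions, the optimal overhead is $\Theta(\log^* n)$ for $\log^2 n\le T\le 2^{n^{1/4}}$.

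***Index Terms***—Vehicular cloud, dependent tasks, mean time to failure, erasure coding, multilevel checkpointing, lower bounds.

## I. Introduction

A vehicular cloud (VC) pools the processors of nearby vehicles, such as those in a parking lot. An application that is too large for one vehicle is partitioned into dependent groups of sub-tasks, which are placed on different vehicles. Each added group is one more place where a departure can destroy the whole computation.

Abdisarabshali et al. [1] quantified this effect for RP-VC, a strategy that assigns two vehicles to every group and recruits a replacement when one leaves. They found that the mean time to failure (MTTF) declines as the number of groups grows. They also asked how reliability can be improved and how it depends on partitioning. We study these questions over a broad class of strategies that includes arbitrary coding and adaptive scheduling.

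### A. Motivations and Challenges

Adding replicas and adding erasure codes each meet an obstacle.

- **(C1)** *Replication does not scale.* The number of replicas per group has to grow logarithmically with the length of the application.
- **(C2)** *Coding takes time.* A sub-task is an opaque program, so its output is born uncoded on the vehicle that ran it. After $k$ slots it can have reached only $2^{O(k)}$ vehicles, and departures continue meanwhile.

This leads to two questions.

- **(Q1)** Can a large application run at constant slowdown, with far less redundancy than replication and with an MTTF that grows with the number of groups?
- **(Q2)** Is constant overhead possible?

In our model the answer to (Q1) is yes and the answer to (Q2) is no. The two bounds meet at $\log^* n$, the number of times the binary logarithm must be applied to $n$ to reach a value of at most 1.

The same mechanism explains both bounds. Data of age $k$ is lost with probability at least $\exp(-2^{O(k)})$, so an older checkpoint must be kept behind it. That checkpoint may be exponentially older, but it cannot be arbitrarily old, and it needs a backup of its own. The ages therefore form a tower, and every level of the tower occupies $\Theta(n)$ words.

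### B. Related Work

*1) Replication:* Replicated execution in VCs is analyzed in [1]–[3]. Logarithmic replication is the classical way to compute with unreliable components [4], [5]. A logarithmic number of workers per task is also used in recent supervised execution of task graphs with adversarial workers [6].

*2) Coded Storage and Computation:* Storage on unreliable components is possible with constant redundancy [7]. For quantum memories under independent erasures, Bharti et al. [8] show that the optimal overhead is constant once the width is at least logarithmic in the duration. Our lower bound shows that computing with black boxes does not have constant overhead even in that regime. Spielman [9] and Anshu et al. [10] compute on encoded data. They tolerate stronger faults than erasures, but need the circuit of the computation and have polylogarithmic or larger overhead. Information dispersal [11], [12] and crash-resilient clique algorithms [13], [14] spread a node's data over many nodes. In our model the time needed for this spreading is the bottleneck.

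*3) Techniques:* Diskless checkpoints [15], multilevel checkpoints [16], local rollback [17], and hierarchical error correction [18] are established ideas. Our storage block is the cascade code of Luby et al. [19], repaired continually in the manner of [7]. Our memory bound adapts the pebbling argument of [20] and the lock-step simulation of Alwen et al. [21]. To our knowledge, both the $\log^*$ upper bound and the matching lower bound are new.

### C. Outline and Summary of Contributions

- We define a slotted VC model that allows arbitrary coding and scheduling that adapts to departures (Sec. II).
- We construct HC-VC, which needs $O(n\log^* n)$ vehicles and $O(T+\log^2 n)$ slots and has a stretched-exponential MTTF (Sec. III, Theorem 1).
- We show that uncoded schemes need $\Omega(n\log T)$ vehicles (Sec. IV-A, Theorem 2).
- For words of at least $10\log(nT)$ bits, we show that every scheme has overhead $\Omega(\log^* T)$ on every dependency structure of the model (Sec. IV-C, Theorem 3).

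## II. System Model and Preliminaries

All logarithms are binary. A *word* has $b$ bits.

### A. Application Model

**Definition 1 (Application).** An application of width $n$, depth $T$, and degree $\Delta$ has input words $x_{1,0},\dots,x_{n,0}$. In round $j\in\{1,\dots,T\}$, group $i$ produces the word
$$x_{i,j}=f_{i,j}\big(x_{i',j-1}:i'\in\Gamma(i,j)\big),\qquad i\in\Gamma(i,j).$$
Each sub-task $f_{i,j}$ has at most $\Delta$ arguments, and each value is an argument of at most $\Delta$ sub-tasks. The result is $(x_{i,T})_{i\le n}$. The dependency structure $\Gamma$ is known, but the sub-tasks are black boxes that can only be called.

This covers groups that repeatedly exchange data along a bounded-degree undirected graph. Our upper bound also applies to any bounded-degree directed acyclic graph with a $T$-step schedule that keeps at most $n$ values alive. To see this, insert identity sub-tasks and dummy arguments.

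### B. VC Model

**Definition 2 (Scheme).** A scheme uses $M\ge n$ vehicles for $L$ slots. Each slot has three phases.

1. *Departure.* Given the past, the vehicles leave independently, each with a probability in $[p,\bar p]\subset(0,1)$. These probabilities may depend on earlier departures and controller actions, but not on the data. Each departed vehicle is replaced by a recruit with blank memory.
2. *Communication.* The controller, knowing who has left, selects links so that each vehicle sends to, and hears from, at most $\kappa$ vehicles. A message is a function of the sender's memory.
3. *Processing.* Each vehicle may call one sub-task. It then keeps at most $B$ words.

Messages, calls, and new memories are arbitrary functions of the vehicle's data, chosen by the controller. The controller knows $\Gamma$ and all departures and may toss coins, but it never sees data. The initial memories are functions of the inputs. After slot $L$, the user decodes the result from the memories and the controller's record.

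We treat $\Delta,B,\kappa,p,\bar p$ as constants. The model includes independent sojourn times with any distribution whose per-slot hazard lies in $[p,\bar p]$.

### C. Reliability Model and Problem Statement

A scheme is *reliable* if it gives the correct result with probability at least $1/2$ for all inputs and sub-tasks. Its *overhead* is $ML/(nT)$. With two replicas per group, a slot destroys some group with probability at least $1-(1-p^2)^n$, so the slotted version of RP-VC is unreliable for large $n$.

**Problem 1.** What is the least overhead of a reliable scheme?

## III. HC-VC: Hierarchical Coded Processing

We first build the storage primitives (Sec. III-A) and arrange them in levels (Sec. III-B). We then describe the schedule (Sec. III-C) and analyze it (Sec. III-D).

### A. Cells, Bundles, and Blocks

We use the standard existence of lossless expanders [22], [23]. There are constants $g\ge4$, $g'$, $\alpha\in(0,1)$, and $N_0$ with the following property. For every power of two $N\ge N_0$, some bipartite graph $G_N$ has $N$ left vertices of degree $g$ and $N/2$ right vertices of degree at most $g'$, and every left set $E$ with $|E|\le\alpha N$ has at least $\frac{15}{16}g|E|$ neighbors. Put $\delta=\alpha/4$.

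**Definition 3 (Cell and Bundle).** A *cell* is a designated set of vehicles. It is *hit* in a slot if more than a $\delta$ fraction of them depart. A *bundle* is a cell whose vehicles all hold the same word.

**Lemma 1 (Teams).** *Let $D^\circ\ge1$ be any constant. At the cost of constant factors in $M$ and $\kappa$, we may assume that a cell of size $m$ is hit with conditional probability at most $2^{-\max(m,D^\circ)}$, independently for disjoint cells.*

*Proof.* See Appendix A.

**Definition 4 (Block).** Let $D=1$, or let $D\ge N_0$ be a power of two. A block of order $D$ encodes $d=D^2$ data words in tiers $0,\dots,\log D$.

- Tier 0 is the data. Each word of tier $k+1$ is the XOR of its neighbors in tier $k$ under $G_{d/2^k}$.
- Each of the $D$ words of the top tier is stored in a bundle of size $D$.
- Each lower tier is one cell, with one word per vehicle.

The block is *intact* if, at the end of a slot, its top bundles are full and each lower tier lacks at most a $\delta$ fraction of its words.

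A block occupies at most $3d$ vehicles. A block of order 1 is a single vehicle.

**Lemma 2 (Basic Operations).** *The following operations need only constant $\kappa$, and they succeed if no cell involved is hit.*

*(a) One layer of a circuit of sub-tasks, XORs, and copies, with bounded fan-in and fan-out, can be evaluated on bundles of size $r$ in one slot. The output bundles may have any size up to $2r$.*

*(b) An intact block can be refreshed into one or two intact blocks in one slot.*

*(c) Let $r\ge2$ be a power of two. The data of an intact block can be read into bundles of size $r$, or written from such bundles into an intact block. Either takes $O(rd)$ vehicles and $O(\log(rd))$ slots, and uses only cells of size at least $\min(r,D)$.*

*Proof.* See Appendix B.

When a cell is hit, the controller discards it, together with everything later computed from it. A block with a discarded cell is *lost*. In particular, no wrong value is ever produced.

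### B. Levels and Snapshots

Pad $n$ to a power of two with idle groups. Fix a large constant $D^\circ$, depending only on $\Delta$ and the expanders. Write $\lceil y\rceil_2$ for the least power of two that is at least $y$. Starting from $D_h=\lceil\log^2 n\rceil_2$, define
$$\lambda_\ell=\log D_\ell,\quad d_\ell=D_\ell^2,\quad K_\ell=\lceil\lambda_\ell^3\rceil_2,\quad H_\ell=K_\ell^2,\quad D_{\ell-1}=\lceil\lambda_\ell^7\rceil_2. \tag{1}$$
Stop at the first term below $D^\circ$, and number the levels so that this term is $D_0$. Set $d_0=K_0=H_0=1$.

For large $D^\circ$, we have $D_{\ell-2}\le\log D_\ell$, so $h=O(\log^* n)$. Moreover $H_{\ell-1}=O(\log^6\lambda_\ell)$, so $H_{\ell-1}$ divides $K_\ell$.

**Definition 5 (Snapshot).** A level-$\ell$ snapshot of a round stores its $n$ values in consecutive runs of $d_\ell$, one block per run. The blocks have order $D_\ell$ if $\ell\ge1$, and order 1 if $\ell=0$. They are refreshed in every slot. The *loss* of the snapshot is the fraction of its blocks that are lost.

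### C. Transcoding, Patching, and Epochs

Fix $\ell\ge1$ and drop the subscript $\ell$.

*1) Transcoding:* This operation converts a snapshot between levels $\ell-1$ and $\ell$, in either direction. A *unit* is a run of $d$ values. It is converted by reading its source blocks into bundles of size $r$ and writing its target blocks.

The first pass uses $r=\lceil20\lambda\rceil_2$ and treats the units in $r$ equal batches. The second pass uses $r=D$ and redoes, all at once, the units whose first-pass workspace was hit. If there are more than $n2^{-3\lambda}=n/(dD)$ such units, the controller *aborts*. Transcoding takes $O(n)$ vehicles and $O(\lambda^2)$ slots, which we pad to $K/2$.

*2) Patching:* Let $S$ and $S'$ be level-$\ell$ snapshots of rounds $j$ and $j+K$. If the loss of $S'$ exceeds $\Delta^{-K}2^{-3\lambda}$, the controller aborts. Otherwise, it selects the lost blocks of $S'$ whose round-$j$ ancestors all lie in intact blocks of $S$. It reads those blocks of $S$ with $r=D$, recomputes the needed values on bundles, and writes the selected blocks.

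Each round has at most $n/(dD)$ needed values, so $O(n)$ vehicles suffice. Patching takes $K+O(\lambda)$ slots, which we pad to $3K/2$.

*3) Epochs:* A level-$\ell$ epoch advances a level-$\ell$ snapshot by $H_\ell$ rounds in exactly $s_\ell H_\ell$ slots. A level-0 epoch has two slots. It computes every value of the next round whose arguments are present, and then refreshes. For $\ell\ge1$, an epoch starting from $S_0$ proceeds as follows.

1. Transcode $S_0$ to level $\ell-1$, and keep $S_0$.
2. Run level-$(\ell-1)$ epochs for $H$ rounds without pausing.
3. Concurrently, after the $e$-th stretch of $K$ rounds, copy the level-$(\ell-1)$ snapshot and transcode the copy into a level-$\ell$ snapshot $S_e$. Patch $S_e$ from $S_{e-1}$, and then release $S_{e-1}$.
4. Return $S_{H/K}$ once it is patched, and discard the lower levels.

Each execution of step 3 takes $2K\le s_{\ell-1}K$ slots, so it ends before the next begins. Hence
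$$s_0=2,\qquad s_\ell=s_{\ell-1}+\frac{5}{2K_\ell}\le3. \tag{2}$$
Each level thus adds $O(n)$ vehicles but only a summable amount of slowdown.

### D. Reliability of HC-VC

A family of disjoint cells has *strength* $\sigma$ if each cell is hit with probability at most $2^{-\sigma}$. By Lemmas 1 and 2 and $D_0<D^\circ$, each slot has the following families.

| Family | Cells | Strength |
|---|---|---|
| $\mathcal F_\ell$, $\ell\ge0$ | Level-$\ell$ snapshots and patching workspace | $D_\ell$ |
| $\mathcal F'_\ell$, $\ell\ge1$ | Source, target, and second-pass workspace of level-$\ell$ transcoding | $D_{\ell-1}$ |
| $\mathcal F''_\ell$, $\ell\ge1$ | First-pass workspace of level-$\ell$ transcoding | $20\lambda_\ell$ |

Each family has at most $C_0n$ cells, where $C_0$ does not depend on $D^\circ$. A slot is *calm* if every family, with its listed strength $\sigma$, suffers at most $n2^{-\sigma/2}$ hits. In a calm slot, $\mathcal F_h$ suffers none.

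**Lemma 3 (Calm Slots).** *For large $n$, each slot is calm with conditional probability at least $1-n^{-10}$.*

*Proof.* See Appendix C.

**Proposition 1 (Epoch).** *Let $A=2\Delta$ and $\varepsilon_\ell=6K_\ell2^{-D_\ell/2}$. Suppose that a level-$\ell$ epoch starts with loss $z$, where $z+\varepsilon_\ell\le A^{-4H_\ell}$, and that all its slots are calm. Then it does not abort, and its final loss $z'$ satisfies*
$$z'+\varepsilon_\ell\le A^{H_\ell}(z+\varepsilon_\ell). \tag{3}$$
*If $\ell=h$ and $z=0$, the condition on $z$ holds and $z'=0$.*

*Proof.* See Appendix D.

HC-VC runs level-$h$ epochs and periodically commits the outcome to a checkpoint with much larger blocks. This answers (Q1).

**Theorem 1 (Achievability).** *Fix $\Delta$ and $\bar p<1$. There are constants $\kappa_0$ and $C$ such that the following holds for all large $n$, all $T$ and $b$, and every application. With $B=1$ and $\kappa=\kappa_0$, HC-VC uses*
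$$M\le Cn\log^* n,\qquad L\le C(T+\log^2 n),$$
*and succeeds with probability at least $1-1/n-L2^{-n^{1/3}}$. It keeps a committed checkpoint, at most $2n$ rounds old, from which it can resume. The mean time until this checkpoint is lost, which is its MTTF, is at least $2^{n^{1/3}}$ slots.*

*Proof.* See Appendix E.

## IV. Fundamental Limits of Reliable Processing

### A. Uncoded Schemes

A scheme is *uncoded* if its memories and messages consist of unaltered values $x_{i,j}$. A value with $j\ge1$ can only be kept, copied, or computed from its arguments, and the result must be held after slot $L$. This class includes adaptive replication, plain checkpoints, and recomputation.

**Theorem 2 (Uncoded Schemes).** *For large $T$, every reliable uncoded scheme has $L\ge T$ and*
$$M\ge\frac{n\log T}{32B\log(1/p)}.$$

*Proof.* See Appendix F.

By Lemmas 1 and 2(a), bundles of size $O(\log(nT))$ give a reliable uncoded scheme with $L=T$. The optimal uncoded overhead is therefore $\Theta(\log n)$ when $T=n^{\Theta(1)}$ and $\kappa$ is a large enough constant.

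### B. Retention and Memory in Arbitrary Schemes

Let $T$ be large, $b\ge10\log(nT)$, and $w=\log^*T$. In this subsection we fix a reliable scheme with
$$ML\le nTw,\qquad\text{and hence}\qquad L\le Tw. \tag{4}$$
We extend it beyond slot $L$ by slots without messages or calls.

**Hard instance.** Set $x_{i,0}=0$, and draw all other $x_{i,j}$ independently and uniformly. A call to $f_{i,j}$ is *good* if its argument for group $i$ equals $x_{i,j-1}$. A good call returns $x_{i,j}$, and any other call returns 0. Let $\tau_{i,j}$ be the slot of the first good call to $f_{i,j}$, or $\infty$ if there is none.

**Definition 6 (Marks).** A vehicle becomes *$(i,j)$-marked* when it makes a good call to $f_{i,j}$ or receives a message from a vehicle that was $(i,j)$-marked before the slot. It stays marked until it departs. For $j\ge1$, a good call to $f_{i,j+1}$ is *lucky* if the caller is not $(i,j)$-marked.

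**Lemma 4 (No Guessing).** *A lucky call occurs with probability at most $T^{-7}$. With probability at least $0.49$, no call is lucky and $\tau_{i,T}\le L$ for all $i$. Until a lucky call occurs, the finite $\tau_{i,j}$ increase strictly with $j$, and every good call to $f_{i,j'}$ with $j'>j$ is made by an $(i,j)$-marked vehicle. In particular, $L\ge T$.*

*Proof.* See Appendix G.

**Scales.** Set $k_1=w$, and define
$$W_a=20w(\kappa+1)^{k_a},\quad q_a=p^{W_a},\quad J_a=\left\lceil\frac{80w(k_a+1)}{q_a}\right\rceil,\quad k_{a+1}=k_a+20wJ_a. \tag{5}$$
Let $\nu$ be the largest index with $k_{\nu+1}\le T$. For $a\le\nu$, we have $2/q_a\le J_a\le T/20$.

**Definition 7 (Regular and Retained Pairs).** Let $\tau_{i,j}<\infty$ and $t=\tau_{i,j}+k_a$. The pair $(i,j)$ is *regular at scale $a$* if

- (R1) no call up to slot $t$ is lucky;
- (R2) $j>J_a$ and $\tau_{i,j}-\tau_{i,j-J_a}\le20wJ_a$;
- (R3) at most $W_a$ vehicles are $(i,j)$-marked after slot $t$.

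A regular pair is *retained* if, given the instance and the run up to slot $t$, a good call to $f_{i,j}$ occurs in slots $t+1,\dots,t+J_a$ with probability at least $q_a/2$.

Retention means that the scheme can still redo a sub-task $k_a$ slots after first running it. A fast scheme has to keep this ability at every scale.

**Proposition 2 (Retention).** *For each $a\le\nu$, the expected number of pairs retained at scale $a$ is at least $0.3nT$.*

*Proof.* See Appendix H.

To convert retention into memory, fix a slot $t$. From the state after slot $t$, run $T$ independent continuations of $T$ steps each, with fresh departures and coins. Let $u_{i,j}$ be the earliest step at which some continuation makes a good call to $f_{i,j}$, or $\infty$ if there is none.

**Definition 8 (Stored Values).** For $1\le j<T$, the value $x_{i,j}$ is *stored at $t$* if $u_{i,j+1}<\infty$ and $u_{i,j+1}\le u_{i,j}$. Let $\beta_t$ be the number of such values.

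A stored value is used before any continuation has recomputed it, so it has to come out of the memories, whatever code they use.

**Proposition 3 (Memory).** *For every $t$, $\mathbb E[\beta_t]\le3BM$.*

*Proof.* See Appendix I.

### C. The Optimal Overhead

Pairs retained at different scales force values of different ages to be stored, so their costs add up. This answers (Q2).

**Theorem 3 (Converse).** *Fix $B$, $\kappa$, and $p>0$. For all large $T$, all $n$, all $b\ge10\log(nT)$, and every dependency structure of Definition 1, every reliable scheme satisfies*
$$ML\ge\frac{nT\log^*T}{160B}.$$

*Proof.* See Appendix J.

**Corollary 1 (Solution of Problem 1).** *Let $\kappa\ge\kappa_0$, $b\ge10\log(nT)$, and $\log^2n\le T\le2^{n^{1/4}}$. For every dependency structure of degree $\Delta$, the least overhead of a reliable scheme is $\Theta(\log^*n)$, and it is attained with $L=O(T)$.*

*Proof.* In this range $|\log^*T-\log^*n|\le1$, and the success probability in Theorem 1 tends to 1. Apply Theorems 1 and 3. ∎

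## V. Conclusion and Future Work

For black-box dependent tasks in a slotted VC with bounded contacts, and in the range of Corollary 1, the optimal overhead is $\Theta(\log^* n)$. Coding removes almost all of the logarithmic cost of replication, and it yields an MTTF guarantee that grows with the number of groups. The remaining factor cannot be removed.

These results are asymptotic. The constants of HC-VC are large, and we make no claim about its performance at small sizes. The controller is assumed reliable, and its traffic is not charged. The converse does not cover data-dependent routing or schemes that exploit the internals of the sub-tasks. Those settings, and practical versions of HC-VC with one or two levels, are left for future work.

## Appendix A: Proof of Lemma 1

Let a team of $u$ real vehicles, all with the same memory, act as one vehicle. The team departs only if all its members do, which has probability at most $\bar p^{\,u}$. Otherwise, one survivor sends the memory to its teammates and sends the team's messages to all members of the receiving teams. All members then perform the same processing. This multiplies $M$ by $u$ and replaces $\kappa$ by at most $u(\kappa+1)$.

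By a union bound over subsets, a cell of $m$ teams is hit with probability at most $(2\bar p^{\,u\delta})^m$. Choose $u$ so that $2\bar p^{\,u\delta}\le2^{-D^\circ}$. Disjoint cells involve disjoint real vehicles, which gives independence. ∎

## Appendix B: Proof of Lemma 2

**Peeling.** Suppose that a lower tier of $N$ words lacks the set $E$, with $|E|\le\alpha N$, and that the next tier lacks $F$ words. In one *peeling round*, each present word of the next tier that has exactly one neighbor in $E$ recovers that neighbor by XOR.

Counting edges shows that at least $2\cdot\frac{15}{16}g|E|-g|E|=\frac78g|E|$ right vertices have exactly one neighbor in $E$. At most $F$ of them are missing, and each member of $E$ accounts for at most $g$ of them. So the number of words still missing is at most
$$|E|/8+F/g. \tag{6}$$

**(a)** At least half of each input bundle survives. Each survivor therefore serves at most four vehicles of each output bundle that needs its word.

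**(b)** After the departures, each lower tier lacks at most a fraction $2\delta\le\alpha$, and every top word survives. Apply one peeling round to all lower tiers at once. By (6), a tier of $N$ words then lacks at most $\delta N/4+\delta N/g\le\delta N$ words. Each new vehicle needs at most $g'$ words, and each old vehicle serves $O(gg')$ new ones. The top bundles are copied by (a).

**(c)** To read, make $r$ copies of the block by repeated use of (b). After the next departures, each copy lacks at most a $2\delta$ fraction of each lower tier. Hence at most a fraction $4\delta=\alpha$ of a tier's words are missing from more than half of the copies. Every other word has at least $r/2$ holders, which fill a bundle of size $r$. The same holds for all top words.

Now run peeling rounds on these bundles using (a). By (6), each round multiplies the largest missing fraction by at most $\frac18+\frac1{2g}\le\frac14$. So $O(\log(2d))$ rounds recover all the data.

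To write, compute the tiers on bundles using (a). Resize the top bundles to $D$, with at most $\log D$ doublings. Then hand each word of a lower tier to one vehicle. The bounds on vehicles, slots, and cell sizes follow. ∎

## Appendix C: Proof of Lemma 3

A sum of independent indicators with mean $\mu$ reaches $R\ge6\mu$ with probability at most $2^{-R}$ [24, Thm. 4.4]. For a family of strength $\sigma$, we have $\mu\le C_0n2^{-\sigma}$. Every listed strength is at least $20\log D^\circ$, so $R=n2^{-\sigma/2}\ge6\mu$ when $D^\circ$ is large.

For each family other than $\mathcal F_h$, (1) gives $\sigma=O((\log\log n)^7)$. Thus $R\ge\sqrt n$, and the family violates calmness with probability at most $2^{-\sqrt n}$. The family $\mathcal F_h$ suffers a hit with probability at most $C_0n2^{-\log^2n}$. A union bound over the $3h+1$ families completes the proof. ∎

## Appendix D: Proof of Proposition 1

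We use induction on $\ell$. For $\ell=0$, put $\theta=2^{-D_0/2}$. Calmness gives $z'\le\Delta(z+\theta)+\theta$, which implies (3) because $\varepsilon_0=6\theta$.

Let $\ell\ge1$, and put $\eta=K2^{-D_{\ell-1}/2}$. Since $D_{\ell-1}\ge\lambda^7$ and $H\le4\lambda^6$, both $\eta$ and $\varepsilon_{\ell-1}$ are at most $A^{-4H}$. Here and below we use that $\lambda\ge\log D^\circ$ is large.

**Transcoding.** The first pass suffers at most $Kn2^{-10\lambda}\le n2^{-3\lambda}$ hits, so transcoding does not abort. A unit ends with intact target blocks unless one of its source blocks was already lost or one of its cells in $\mathcal F'_\ell$ is hit. There are at most $\eta n$ such hits. A snapshot of loss $y$ is therefore converted into one of loss at most $d(y+\eta)$.

**The lower level.** After step 1, the level-$(\ell-1)$ loss $y$ satisfies $y+\varepsilon_{\ell-1}\le3dA^{-4H}$. Apply the induction hypothesis to the lower epochs in turn. Together they multiply $y+\varepsilon_{\ell-1}$ by at most $A^H$, so at each of their boundaries
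$$y+\varepsilon_{\ell-1}\le3dA^{-3H}\le A^{-2H}\le A^{-4H_{\ell-1}}.$$
Hence each lower epoch meets its starting condition, and none aborts.

**Patching.** Before it is patched, $S_e$ has loss at most $2dA^{-2H}\le\Delta^{-K}2^{-3\lambda}$. So patching does not abort.

Let $z_e$ be the loss of $S_e$ when its patch ends, and let $z_0=z$. By (2), at most $6K$ slots separate the moments at which $z_{e-1}$ and $z_e$ are measured. In these slots, $\mathcal F_\ell$ suffers at most $\varepsilon_\ell n$ hits.

A block of $S_e$ is lost after the patch only if it has an ancestor among the $z_{e-1}n$ values already lost from $S_{e-1}$, or if one of those hits affects it. A hit directly affects at most $d$ values. Each value has at most $\Delta^K$ descendants in $S_e$, and each descendant costs at most one block of $d$ values. Therefore $z_e\le d^2\Delta^K(z_{e-1}+\varepsilon_\ell)$. Since $2d^2\le2^K$, we get
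$$z_e+\varepsilon_\ell\le A^K(z_{e-1}+\varepsilon_\ell).$$
Iterating $H/K$ times gives (3).

**The top level.** We have $\varepsilon_h\le A^{-4H_h}$ because $D_h=2^{\lambda_h}$. In calm slots $\mathcal F_h$ suffers no hits, so the argument above shows that $z_{e-1}=0$ implies $z_e=0$. ∎

## Appendix E: Proof of Theorem 1

Padding at most doubles $n$. Append fewer than $H_h=O((\log\log n)^6)$ identity rounds so that $H_h$ divides $T$. Split the rounds into $m=\lceil T/n\rceil$ segments, each of length at most $n$ and divisible by $H_h$.

The committed checkpoint stores one round in blocks of order $\hat D=\lceil2n^{1/3}\rceil_2$. It initially holds the inputs and is refreshed in every slot. An *attempt* at the next segment has three steps:

1. Convert the checkpoint into a level-$h$ snapshot, and keep the checkpoint.
2. Run level-$h$ epochs through the segment.
3. Convert the outcome into a candidate checkpoint.

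Each conversion is a single pass over units of $\hat D^2$ values, with $r=\lceil10\log n\rceil_2$ and $r$ batches. It takes $O(n)$ vehicles and $O(\log^2n)$ slots, and all its cells have size at least $10\log n$.

The controller accepts the attempt if no cell of either conversion is hit and all slots of step 2 are calm. By Proposition 1, the candidate is then intact, and it replaces the checkpoint. Otherwise the segment is tried again. By Lemmas 1 and 3, an attempt is rejected with conditional probability at most $n^{-2}$.

Allow time for $2m$ attempts. By (2), this is $L=O(T+\log^2n)$ slots. By Markov's inequality, more than $m$ attempts are rejected with probability at most $2n^{-2}\le1/n$. The $h+1$ levels, the conversions, and the two checkpoints use $O(n\log^*n)$ vehicles.

The committed checkpoint is lost only if one of its at most $3n$ cells is hit. In each slot this has conditional probability at most $3n2^{-\hat D}\le2^{-n^{1/3}}$. This gives both the MTTF and the success probability. The user decodes the final intact checkpoint by peeling. ∎

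## Appendix F: Proof of Theorem 2

The highest round of group $i$ held anywhere grows by at most one per slot, so $L\ge T$. Say that group $i$ is *wiped* in a slot if all vehicles holding some $x_{i,j}$ with $j\ge1$ depart. This is a per-group version of the complete-erasure event of [8]. A wipe in the last $T-1$ slots prevents success, even if the inputs remain available.

Put $\gamma=\log T/(2\log(1/p))$. Call a slot *exposed* for $i$ if it begins with at most $\gamma$ such vehicles. An exposed slot wipes the group with conditional probability at least $p^\gamma=T^{-1/2}$. So the probability that at least $T/2$ of the last $T-1$ slots are exposed, and none of them wipes the group, is at most $(1-T^{-1/2})^{T/2}\le1/4$.

By reliability, with probability at least $1/4$ the group has at least $T/4$ unexposed slots among the last $T-1$. A vehicle holds values of at most $B$ groups. Summing over the groups and these slots gives $BMT\ge n\gamma T/16$. ∎

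## Appendix G: Proof of Lemma 4

Fix $i$ and $1\le j<T$. Consider a second run, with the same departures and coins, in which $f_{i,j}$ and $f_{i,j+1}$ always return 0. This run does not depend on $x_{i,j}$. The controller acts identically in both runs because it sees no data.

We claim that, until the first lucky call to $f_{i,j+1}$, every vehicle that is not $(i,j)$-marked has the same data in both runs. This follows by induction on time. Such a vehicle hears only from unmarked vehicles. Its calls to $f_{i,j}$ and $f_{i,j+1}$ are not good, so they return 0 in both runs. All other sub-tasks are the same in both runs.

The first lucky call to $f_{i,j+1}$ is therefore also made in the second run, with argument $x_{i,j}$. That run makes at most $ML$ calls, so this has probability at most $ML2^{-b}$. By (4), the sum over all $(i,j)$ is at most $n^2T^32^{-b}\le T^{-7}$.

If $\tau_{i,T}=\infty$, the run coincides with the one in which $f_{i,T}$ always returns 0. The user's output in that run is independent of $x_{i,T}$. So the probability of a correct result with some $\tau_{i,T}=\infty$ is at most $n2^{-b}$. Reliability now gives the bound $0.49$.

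Finally, a good call to $f_{i,j+1}$ that is not lucky needs a mark from a good call to $f_{i,j}$ in an earlier slot. This gives strict monotonicity. Marks travel along the same messages, so every $(i,j+1)$-marked vehicle is also $(i,j)$-marked. Induction on $j'$ completes the proof. ∎

## Appendix H: Proof of Proposition 2

Drop the subscript $a$.

**Most pairs are regular.** Work on the event of probability at least $0.49$ in Lemma 4, on which (R1) always holds.

- At most $nT/20$ pairs have $j\le J$.
- For each $i$, we have $\sum_{j>J}(\tau_{i,j}-\tau_{i,j-J})\le JL\le JTw$. So at most $nT/20$ further pairs violate (R2).
- There are at most $nTw$ calls, so at most $nT/20$ sub-tasks receive more than $20w$ good calls. Each good call to $f_{i,j}$ marks at most $(\kappa+1)^k$ vehicles by slot $\tau_{i,j}+k$. So at most $nT/20$ pairs violate (R3).

The expected number of regular pairs is thus at least $0.49\cdot0.85\,nT\ge0.4nT$.

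**Few regular pairs fail to be retained.** Let $Y$ be the number of regular pairs that are not retained. Take such a pair, and put $t=\tau_{i,j}+k$. Say that it *stalls* if all $(i,j)$-marked vehicles depart in slot $t+1$ and no good call to $f_{i,j}$ occurs in slots $t+1,\dots,t+J$.

Condition on the instance and the run up to slot $t$. By (R3), the first requirement holds with probability at least $p^W=q$. The second fails with probability less than $q/2$. Hence the expected number of stalls is at least $(q/2)\mathbb E[Y]$.

Now suppose that no call is lucky and that $(i,j)$ stalls. Then no vehicle is $(i,j)$-marked when the calls of slots $t+1,\dots,t+J$ are made. By Lemma 4, these slots contain no good call to any $f_{i,j'}$ with $j'\ge j$. If $j'\ge j+k+1$, strict monotonicity gives $\tau_{i,j'}>t$, and therefore $\tau_{i,j'}>t+J$.

So within one group and one residue class of $j$ modulo $k+1$, the stalling pairs have times $\tau_{i,j}\in[1,L]$ that are more than $J$ apart. There are at most $L/J+1\le2Tw/J$ of them. If some call is lucky, there are still at most $nT$ stalls in total. Hence
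$$\frac q2\,\mathbb E[Y]\le\frac{2n(k+1)Tw}{J}+nT\cdot T^{-7}.$$
By (5) and $2/q\le T$, we get $\mathbb E[Y]\le nT/20+nT^{-5}\le0.1nT$. Subtracting this from $0.4nT$ proves the claim. ∎

## Appendix I: Proof of Proposition 3

Fix all departures and coins, both up to slot $t$ and in the continuations. They are independent of the instance, and they determine the controller's instructions. The continuations have $T^2M$ positions at which a call can be made.

Suppose that $\beta_t\ge m$, and select $m$ stored values. Describe the instance by

1. the memories after slot $t$, which take $BMb$ bits;
2. for each selected $x_{i,j}$, the index $(i,j)$ and the position of a good call to $f_{i,j+1}$ at step $u_{i,j+1}$;
3. the other $nT-m$ values.

We claim that this description determines the instance. Simulate all continuations in lock step. At each step, first compute the arguments of all calls. Read off the selected values whose listed positions belong to this step. Then answer each call to $f_{i,j}$ as follows.

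- If $x_{i,j-1}$ is still unknown, it is selected and $u_{i,j}$ lies in the future. So the call is not good, and the answer is 0.
- Otherwise, compare the argument with $x_{i,j-1}$. If they differ, the answer is 0.
- If they agree, the answer is $x_{i,j}$, and this value is known. Indeed, if it is selected, then $u_{i,j+1}\le u_{i,j}$, and $u_{i,j}$ is at most the current step.

The simulation is therefore faithful and recovers all selected values, which proves the claim.

By (4), $nT\cdot T^2M\le n^2T^5\le2^{b/2}$. Counting descriptions gives
$$\Pr[\beta_t\ge m]\le2^{BMb}\,(nT\cdot T^2M)^m\,2^{-bm}\le2^{b(BM-m/2)}.$$
We use this bound for $m>2BM$ and the bound 1 otherwise. Summing over $m$ gives $\mathbb E[\beta_t]\le2BM+1\le3BM$. ∎

## Appendix J: Proof of Theorem 3

If (4) fails, there is nothing to prove. So assume (4).

**Retained pairs force stored values.** Fix a slot $t$, the instance, and the run up to slot $t$. Consider a pair $(i,j)$ that is retained at scale $a$, with $\tau_{i,j}+k_a=t$. Each of the $T$ continuations makes a good call to $f_{i,j}$ within $J_a$ steps with probability at least $q_a/2$. Hence
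$$\Pr[u_{i,j}\le J_a]\ge1-(1-q_a/2)^T\ge1/2.$$

When $u_{i,j}\le J_a$, some $x_{i,j'}$ with $j-J_a\le j'<j$ is stored at $t$. Otherwise we would have $u_{i,j}>u_{i,j-1}>\dots>u_{i,j-J_a}\ge1$, which contradicts $u_{i,j}\le J_a$. By (R1), (R2), and (5), the age of this value satisfies
$$k_a<t-\tau_{i,j'}\le k_{a+1}. \tag{7}$$

**The stored values are distinct.** Different groups give different values. By (7), so do different scales. For fixed $t$, $i$, and $a$, the equation $\tau_{i,j}=t-k_a$ determines $j$, by (R1) and Lemma 4.

Every retained pair has $t\le L+k_\nu\le2L$. Summing over these slots and using Propositions 2 and 3 gives
$$6BML\ge\sum_{t\le2L}\mathbb E[\beta_t]\ge\tfrac12\cdot\nu\cdot0.3nT. \tag{8}$$

**Counting the scales.** Since $k_a\ge w$ and $w$ is large, (5) gives $k_{a+1}\le2^{2^{2^{k_a}}}$. Thus $\log^*k_{a+1}\le\log^*k_a+3$. As $k_{\nu+2}>T$, we have $w\le\log^*w+3(\nu+1)$, and so $\nu\ge w/4$ for large $T$. Substituting this in (8) gives $ML\ge nTw/(160B)$. ∎
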